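# On the exact minimax risk in periodic functional linear regression on regular grids of every size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction in functional linear regression when $n$ periodic, Sobolev-smooth curves with unknown covariance are recorded with error at $J$ equally spaced points, and the weight function lies in a periodic Sobolev ball. Smoothness orders, radii and error variances are treated as known. For Gaussian errors and curves with sufficiently many moments, we determine the minimax prediction risk up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $J\ge1$. The answer involves the value of a Gaussian decision problem that is free of $n$ and $J$. On coarse grids the risk is a worst-case quadrature error, attained by penalized least squares. On intermediate grids it is a constant times $(nJ)^{-1/2}$, and no estimator linear in the responses attains the constant. On fine grids it is of Pinsker type. Both transitions are covered. With only fourth moments, the minimax rate for curves with $r$ derivatives is $n^{-1/2}+J^{-2r}$, which sharpens the bound of Li and Hsing (2007).

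*AMS subject classification:* 62G08; 62G20; 62C20

*Keywords:* Aliasing; Exact minimax constant; Functional data analysis; Measurement error

## 1. Introduction

A curve reaches the statistician as a finite list of noisy readings. The accuracy of a regression on curves is therefore limited by the number of curves, by the noise in the readings, and by what happens between them. Rates of convergence tell us which limitation dominates. They do not tell us its size, how two comparable limitations combine, or whether the usual estimators are efficient.

We address these questions in the model

$$Y_i=\int_0^1X_i(t)f(t)\,dt+\varepsilon_i,\qquad Z_{i,j}=X_i(t_j)+\varsigma_{i,j},\qquad t_j=\frac{2j-1}{2J},\tag{1}$$

where $1\le i\le n$, $1\le j\le J$, and only $Y_i$ and $\mathbf Z_i=(Z_{i,j})_j$ are observed. The loss is the prediction error $\|\hat f-f\|_T^2=\langle\hat f-f,T(\hat f-f)\rangle$, where $T$ is the covariance operator of $X$.

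Li and Hsing [11] analysed (1) for smooth periodic $X$ and $f$, without conditions on the eigenfunctions or the eigenvalue spacings of $T$. When $X$ and $f$ have $m\ge2$ derivatives, their Theorem 5, optimally tuned, gives $O_p(n^{-1/2}+J^{-m/(m+1)})$. The second term becomes $J^{-2m/(2m+1)}$ when $X$ has $2m$ derivatives.

Later work has mostly concerned rates. Crambes et al. [5] obtained the optimal rate $n^{-(2m+2r+1)/(2m+2r+2)}$ on sufficiently fine grids, under an approximation condition of order $r$ on the curves. Cai and Yuan [2] treated complete curves in a reproducing kernel framework. For noisy discrete data, Yan and Yao [17] found minimax rates under independent random sampling locations, and Cai and Li [1] found them for trigonometric eigenfunctions. Sphabmixay [15] considered stationary curves on a regular grid and proved rate optimality for large grids. Dang et al. [6] gave rates for the different problem of predicting from a noisy covariate. Exact constants in the tradition of Pinsker [14] were obtained by Goldenshluger and Tsybakov [7] and Meister [12], for predictors observed without error.

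Our aim is the exact asymptotic minimax risk in (1), above all when the grid or the measurement error contributes at first order. Assuming Gaussian errors and enough moments of $X$, we prove one formula that holds uniformly over all $J$, with no restriction on the eigenfunctions of $T$. Pinsker's method does not suffice for this, because linear estimators turn out to be inefficient over a whole range of grid sizes.

Section 2 gives the assumptions and results. Section 3 discusses computation and an example. The proofs and lemmas are in Section 4.

## 2. Assumptions and main results

### 2.1. Model assumptions and a corrected penalized least-squares estimator

Fix integers $m,r\ge1$ and put $s=m+r$. On the periodic Sobolev space $W^q_{2,\rm per}$ use the norm $\|g\|_q^2=\|g\|_{L^2}^2+\|g^{(q)}\|_{L^2}^2$, and let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product. Fix $L,M>0$, $p\ge4$ and $B\ge p^{1/2}M$. Let $\mathcal F=\{f\in W^m_{2,\rm per}:\|f\|_m\le L\}$, and let $\mathcal P$ be the set of centered laws on $W^r_{2,\rm per}$ with

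$$E\|X\|_r^2\le M^2,\qquad E\|X\|_r^p\le B^p.$$

By the choice of $B$, every centered Gaussian law satisfying the first inequality belongs to $\mathcal P$.

The $X_i$, the $\varepsilon_i$ and the $\varsigma_{i,j}$ form three independent i.i.d. families. The errors are centered, with positive variances $\sigma_\varepsilon^2,\sigma_\varsigma^2$, and $E\varsigma^4<\infty$. The minimax risk is

$$\mathcal R_{n,J}=\inf_{\hat f}\ \sup_{\mathcal P\times\mathcal F}E\|\hat f-f\|_T^2,$$

where $\hat f$ ranges over all $L^2$-valued estimators. Randomization is allowed throughout.

Let $\varphi_1=1$, $\varphi_{2k}(t)=\sqrt2\cos2\pi kt$ and $\varphi_{2k+1}(t)=\sqrt2\sin2\pi kt$. With $[\cdot]$ the integer part, put

$$a_j=1+(2\pi[j/2])^{2m},\quad b_j=1+(2\pi[j/2])^{2r},\quad K_d={\rm diag}(a_1^{-1},\dots,a_d^{-1}),\quad Q=\sum_{j\ge1}a_j^{-1}.$$

What the grid cannot see is measured by

$$e_J=\sup\{\langle g,h\rangle:\ \|g\|_r\le1,\ \|h\|_m\le1,\ g(t_1)=\dots=g(t_J)=0\},$$

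a radius of information in the sense of optimal recovery [13]. Lemma 5 shows that $e_J\asymp J^{-r}$ and

$$e_J^2\sim2(2\pi J)^{-2r}\sum_{l\ge1}l^{-2r}\qquad(J\to\infty).\tag{2}$$

We write

$$\sigma_n=\sigma_\varepsilon n^{-1/2},\qquad\tau=\sigma_\varsigma J^{-1/2},\qquad\nu=\sigma_n\tau,\qquad\delta=Me_J,$$

$$\mu=\delta^2+(nJ)^{-1/2}+n^{-(2s+1)/(2s+2)}.$$

For $\mathbf y\in\mathbb R^J$, let $\mathcal I\mathbf y$ be the interpolant on the grid with the least norm $\|\cdot\|_r$. Put $\mathbf c(g)=(a_j^{-1/2}\langle g,\varphi_j\rangle)_{j\le n}$ and $z_i=\mathbf c(\mathcal I\mathbf Z_i)$. The noise part $\eta_i=\mathbf c(\mathcal I\varsigma_i)$ of $z_i$ has a known covariance matrix $N$. Define

$$\hat\Sigma=n^{-1}\sum_iz_iz_i^T-N,\qquad\hat g=n^{-1}\sum_iz_iY_i,$$

and let $\hat\Sigma_+$ be the positive part of $\hat\Sigma$. For $\lambda>0$ set

$$\hat\theta_\lambda=\arg\min_{h^Th\le4L^2}\{h^T(\hat\Sigma_++\lambda I)h-2h^T\hat g\},\qquad\hat f_\lambda=\sum_{j\le n}a_j^{-1/2}\hat\theta_{\lambda,j}\varphi_j.\tag{3}$$

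Subtracting the noise covariance is the device of [3,5], and the scaled coordinates correspond to those of [2].

### 2.2. Theoretical results

The first result needs only fourth moments.

**Theorem 1.** *There is a constant $C$ such that, for all $n$ and $J$ and with $\lambda=\delta^2+n^{-1/2}$,*

$$L^2\max\{\delta^2,\tfrac12M^2(2n)^{2/p-1}\}\le\mathcal R_{n,J}\le\sup_{\mathcal P\times\mathcal F}E\|\hat f_\lambda-f\|_T^2\le(L\delta+Cn^{-1/4})^2.$$

*In particular, $\mathcal R_{n,J}\asymp n^{-1/2}+J^{-2r}$ when $p=4$.*

Thus the two grid terms in Theorem 5 of [11] improve to $J^{-2m}$ and $J^{-4m}$, while the term $n^{-1/2}$ is unavoidable under fourth moments. Unlike [11], we take the errors to be independent rather than uncorrelated, and our estimator uses $L$, $M$ and $\sigma_\varsigma$.

The exact risk involves the following *Gaussian problem with budget $\omega\ge0$*. A dimension $d$ and a positive semidefinite $d\times d$ matrix $A$ are given. The unknowns are $\theta\in\mathbb R^d$ and two $d\times d$ matrices $F,W$, subject to

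$$\theta^T\theta\le1,\qquad G=\begin{pmatrix}A&F\\F^T&W\end{pmatrix}\succeq0,\qquad{\rm tr}(K_d^{-1}W)\le\omega.$$

One observes $y\sim N((A+F)\theta,K_d)$ and chooses $\hat\theta,\hat\theta'\in\mathbb R^d$. The loss is the quadratic form of $G$ at $(\hat\theta-\theta,\hat\theta'-\theta)$. Let $\Upsilon(\omega)$ be the supremum over $d$ and $A$ of the minimax risk. The function $\Upsilon$ depends only on $m$. One may think of $G$ as the joint covariance of the parts of a curve that are visible and invisible on the grid.

**Theorem 2.** *The function $\Upsilon$ is nondecreasing. On $(0,\infty)$ it is continuous and satisfies $\omega\le\Upsilon(\omega)\le\omega+2Q/\omega$. Moreover,*

$$0.449\sqrt Q\le\Upsilon(0)<\tfrac12\sqrt Q.$$

Finally, put

$$I_s=\int_0^{1/2}\{q^3(1-q)\}^{1/(2s)}(3-4q)\,dq,\qquad\psi_n=2(s+1)\Big(\frac{I_s}{2\pi s}\Big)^{\frac s{s+1}}(LM)^{\frac1{s+1}}\sigma_n^{\frac{2s+1}{s+1}}.$$

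Our main result is the following.

**Theorem 3.** *Suppose that $p>4s+4$ and that $\varepsilon$ and $\varsigma$ are Gaussian. Then, as $n\to\infty$, uniformly in $J\ge1$,*

$$\mathcal R_{n,J}=(1+o(1))\max_{0\le t\le1}\Big\{t^{1/(2s+2)}\psi_n+(1-t)^{1/2}L\nu\,\Upsilon(L\delta^2/\nu)\Big\}.\tag{4}$$

Here $t$ is the share of $\|f\|_m^2$ that a least favourable weight function puts on high frequencies. The upper bound does not use normality of $\varsigma$. The lower bound uses only Gaussian curves, so (4) also holds on that subclass. By Theorem 1, (4) fails for large $J$ when $p<4s+4$. We do not settle the case $p=4s+4$.

Away from two critical grid sizes the formula simplifies. Call an estimator *linear* if it is affine in $(Y_1,\dots,Y_n)$, with coefficients depending arbitrarily on the $\mathbf Z_i$.

**Theorem 4.** *Assume the conditions of Theorem 3, and let $n\to\infty$.*

(i) *If $J=o(n^{1/(4r-1)})$, then $\mathcal R_{n,J}\sim L^2M^2e_J^2$, and $\hat f_\mu$ attains this value.*

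(ii) *If $J/n^{1/(4r-1)}\to\infty$ and $J=o(n^{s/(s+1)})$, then*

$$\mathcal R_{n,J}\sim\Upsilon(0)L\sigma_\varepsilon\sigma_\varsigma(nJ)^{-1/2}.$$

*For any linear estimators, the ratio of the maximal risk to $\mathcal R_{n,J}$ has lower limit at least $\sqrt Q/\{2\Upsilon(0)\}>1$.*

(iii) *If $J/n^{s/(s+1)}\to\infty$, then $\mathcal R_{n,J}\sim\psi_n$.*

The inefficiency in (ii) applies to the estimator of [11] and to principal component regression, whenever their tuning does not use the responses.

## 3. Computational issues and an example

The vectors $z_i$ are obtained by reweighting the discrete Fourier transform of $\mathbf Z_i$; the weights appear in the proof of Lemma 5. Computing (3) then takes one eigendecomposition and a search for one Lagrange multiplier. Outside the range of Theorem 4(i), our efficient estimators call a nearly minimax rule for the Gaussian problem. We have no closed form for that rule or for $\Upsilon$, and we do not address data-driven tuning.

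As an example, take $m=r=2$ and $p>20$, for which the bound of [11] is $n^{-1/2}+J^{-2/3}$. With Gaussian errors, the minimax risk is as follows.

| Grid size | Asymptotic minimax risk |
|---|---|
| $1\ll J\ll n^{1/7}$ | $L^2M^2/(720J^4)$ |
| $n^{1/7}\ll J\ll n^{4/5}$ | $\Upsilon(0)L\sigma_\varepsilon\sigma_\varsigma(nJ)^{-1/2}$, with $0.449<\Upsilon(0)<0.501$ |
| $J\gg n^{4/5}$ | $\psi_n$, of order $n^{-9/10}$ |

Formula (4) also gives the risk when $J\asymp n^{1/7}$ or $J\asymp n^{4/5}$.

## 4. Proofs

We write $|h|$ for the Euclidean norm and $|h|_A^2=h^TAh$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\mathcal H}$, and $\lambda_j(\cdot)$ is the $j$th largest eigenvalue. Put $K=K_n$ and $c_j=(a_jb_j)^{1/2}$, so that $c_j\ge\{\pi(j-1)\}^s$ and $c_j\sim(\pi j)^s$. The symbols $\xi,\xi'$ denote independent standard normal variables or vectors. Constants $c,C$ are free of $n$ and $J$, and upper bounds are uniform over $\mathcal P\times\mathcal F$. To *top up* a Gaussian observation is to add independent Gaussian noise so that its covariance becomes a prescribed larger matrix.

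### 4.1. Proof of Theorem 1

**Lemma 5.** (i) *$\|\mathcal I\mathbf y\|_{L^2}^2\le|\mathbf y|^2/J$.*

(ii) *We have $e_J\asymp J^{-r}$ and (2). If $g$ vanishes on the grid, then $\|g\|_{L^2}\le Ce_J\|g\|_r$ and, for fixed $d$ as $J\to\infty$,*

$$\sum_{j\le d}\langle g,\varphi_j\rangle^2\le(1+o(1))e_J^2\|g\|_r^2.$$

(iii) *For fixed $d<J$ there is a real linear map $\Lambda$ on ${\rm span}(\varphi_1,\dots,\varphi_d)$ such that $\Lambda g$ vanishes on the grid, $\Lambda g-g$ is orthogonal to this span, and $\|\Lambda g\|_r\le(1+o(1))\|g\|_{L^2}/e_J$.*

**Proof.** Let $\phi_k(t)=e^{2\pi ikt}$ and $b(k)=1+(2\pi k)^{2r}$. As in Lemma 6 of [11], $\phi_{k+lJ}=(-1)^l\phi_k$ on the grid. Hence the minimal interpolant of $\phi_k$ is the convex combination of the functions $(-1)^l\phi_{k+lJ}$ with weights proportional to $1/b(k+lJ)$. For $-J/2<k\le J/2$ these interpolants are orthogonal and have $L^2$ norm at most one. This gives (i).

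For such $k$ put $q_k=\sum_{l\ne0}1/b(k+lJ)$. Then $q_k\le CJ^{-2r}$, and for fixed $k$, $q_k$ is asymptotic to the right side of (2). If $g=\sum g_k\phi_k$ vanishes on the grid, then $\sum_l(-1)^lg_{k+lJ}=0$, so

$$|g_k|^2\le q_k\sum_{l\neq0}b(k+lJ)|g_{k+lJ}|^2.$$

All other frequencies have modulus at least $J/2$. Therefore

$$e_J^2\le\max_{-J/2<k\le J/2}\frac{q_k}{1+(2\pi k)^{2m}}+(\pi J)^{-2s}=(1+o(1))q_0.$$

Now define

$$\Lambda\phi_k=\phi_k-q_k^{-1}\sum_{l\ne0}(-1)^l\phi_{k+lJ}/b(k+lJ).$$

These functions vanish on the grid, have disjoint spectra, and satisfy $\|\Lambda\phi_k\|_r^2=b(k)+1/q_k$. Pairing $\Lambda\phi_0$ with $h=1$ gives $e_J^2\ge q_0/(1+q_0)$. The assertions in (ii) and (iii) follow from these displays. □

**Lemma 6.** *Let $u,v$ be square-integrable random vectors with $Evv^T\preceq\lambda I$, and let $\theta^*=(Euu^T+\lambda I)^{-1}E\{u(u+v)^T\}\theta$. Then*

$$E\{(u+v)^T(\theta^*-\theta)\}^2\le\lambda|\theta|^2,\qquad|\theta^*|\le\tfrac32|\theta|.$$

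**Proof.** Adding an independent centered vector to $v$ leaves $\theta^*$ unchanged and increases the first left side. So assume $Evv^T=\lambda I$. Then $h=\theta^*-\theta$ solves

$$(Euu^T+Evv^T)h=E\{(u-v)v^T\}\theta.$$

Let $x_\pm^2=E\{(u\pm v)^Th\}^2$. Multiplying by $h^T$ gives $(x_+^2+x_-^2)/2\le x_-\lambda^{1/2}|\theta|$, whence $x_+^2\le\lambda|\theta|^2$. The second bound follows from $x/(x+\lambda)\le1$ and $(x\lambda)^{1/2}/(x+\lambda)\le1/2$, applied to the eigenvalues of $Euu^T$. □

**Proof of Theorem 1.** Let $\tilde X$ be the minimal interpolant of the exact values $X(t_j)$. The map $X\mapsto\tilde X$ is an orthogonal projection in $W^r_{2,\rm per}$. Put

$$u=\mathbf c(\tilde X),\quad v=\mathbf c(X-\tilde X),\quad\Sigma=Euu^T,\quad\theta=(a_j^{1/2}\langle f,\varphi_j\rangle)_{j\le n}.$$

Then $z=u+\eta$ and $|\theta|\le L$. By Lemma 5(i) and the definition of $e_J$,

$$|u|\le\|X\|_r,\quad E|v|^2\le\delta^2,\quad N\preceq\tau^2K,\quad|\langle X,f\rangle-(u+v)^T\theta|\le Ln^{-2}\|X\|_r.\tag{5}$$

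Independent centered vectors $V_i$ satisfy

$$E\Big|\sum V_i\Big|^4\le\sum E|V_i|^4+3\Big(\sum E|V_i|^2\Big)^2.\tag{6}$$

Since ${\rm tr}N\le Q\tau^2$, this gives $E|\eta|^4\le CJ^{-2}$.

For $\lambda\ge\delta^2$ take $\theta^*$ from Lemma 6, and set $h=\hat\theta_\lambda-\theta^*$ and $\mathbf r=\hat g-(\hat\Sigma_++\lambda I)\theta^*$. The estimator is the projection of the unconstrained minimizer onto a ball containing $\theta^*$. Thus

$$|h|\le4L,\qquad|h|_{\hat\Sigma_++\lambda I}\le|\mathbf r|_{(\hat\Sigma_++\lambda I)^{-1}},\tag{7}$$

and Lemma 6 gives

$$\|\hat f_\lambda-f\|_T\le L\lambda^{1/2}+\sqrt2\,|h|_{\Sigma+\lambda I}+LMn^{-2}.\tag{8}$$

We have $E\hat g=(\Sigma+\lambda I)\theta^*+O(n^{-2})$ and $\|\hat\Sigma_+-\Sigma\|\le2\|\hat\Sigma-\Sigma\|$. The fourth moment assumptions therefore give $E\|\hat\Sigma-\Sigma\|^2+E|\mathbf r|^2\le C/n$. With $\lambda=\delta^2+n^{-1/2}$, (7) yields

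$$E|h|^2_{\Sigma+\lambda I}\le E|\mathbf r|^2/\lambda+16L^2E\|\hat\Sigma-\Sigma\|\le Cn^{-1/2}.$$

The upper bound follows from (8).

For the first lower bound let $X=M\xi g$, where $\|g\|_r=1$ and $g$ vanishes on the grid. The data have the same law under $f$ and $-f$, so $\mathcal R_{n,J}\ge M^2\langle g,f\rangle^2$. Taking the supremum gives $L^2\delta^2$.

For the second, let $X$ equal each of the constants $\pm M(2n)^{1/p}$ with probability $1/(4n)$, and zero otherwise. With probability at least $1/2$ all $n$ curves vanish, and then $f=L$ and $f=-L$ produce the same data. Both have $\|f\|_T^2=L^2M^2(2n)^{2/p-1}$. □

### 4.2. Proof of Theorem 2

Consider the Gaussian problem with radius $\ell$, noise covariance $x^2K_d$ and budget $b$. Dividing $\theta$ by $\ell$, $y$ by $x$ and $G$ by $x/\ell$ shows that its value is

$$\ell x\,\Upsilon(b\ell/x).\tag{9}$$

This is nondecreasing in $b$ and, by topping up, in $x$. So $\Upsilon(\omega)$ is nondecreasing and $\Upsilon(\omega)/\omega$ is nonincreasing. Together with finiteness, shown next, this gives continuity on $(0,\infty)$.

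The choice $d=1$, $A=0$, $W=\omega$ gives $\Upsilon(\omega)\ge\omega$. For the upper bound, regard $G$ as the covariance of $(u,v)$ and take $\hat\theta=\hat\theta'=(A+\omega I)^{-1}y$. Since $W\preceq\omega I$, Lemma 6 bounds the squared bias by $\omega$. The variance is at most $2\,{\rm tr}\{(A+\omega I)^{-1}K_d\}\le2Q/\omega$.

When $\omega=0$ we have $F=W=0$, and the loss is $|\hat\theta-\theta|_A^2$. Let $Q_d={\rm tr}K_d$ and take

$$A=Q_d^{1/2}I,\qquad\theta_j=\pm(a_jQ_d)^{-1/2}\ \text{ with independent fair signs}.\tag{10}$$

Each sign is observed in standard normal noise, so the Bayes risk is $Q_d^{1/2}\{1-E\tanh(1+\xi)\}$. The factor in braces is $0.449\ldots$, the bounded normal mean risk of [4]. Letting $d\to\infty$ gives the lower bound.

For the strict upper bound put $\lambda=\sqrt Q$, $\hat\theta=(A+\lambda I)^{-1}y$ and $D=A(A+\lambda I)^{-2}\preceq I/(4\lambda)$. The risk of $\hat\theta$ is $\lambda^2|\theta|_D^2+{\rm tr}(DK_d)\le\lambda/2$. If $D_{11}\le1/(8\lambda)$, it is at most $\lambda/2-1/(8\lambda)$. Otherwise, let $\bar\theta$ be a projection of $\hat\theta$ onto the unit ball in $|\cdot|_A$. This lowers the loss by at least

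$$|\hat\theta-\bar\theta|_A^2\ge4\lambda|A(A+\lambda I)^{-1}(\hat\theta-\bar\theta)|^2\ge4\lambda(|(Dy)_1|-1)_+^2.$$

The variable $(Dy)_1$ is normal with standard deviation at least $1/(8\lambda)$. The expected gain is thus at least $4\lambda E(|\xi|/(8\lambda)-1)_+^2>0$, whatever $d$, $A$ and $\theta$ are. □

### 4.3. Proof of Theorem 3

Put

$$S=\Sigma+\mu I,\qquad\hat S=\hat\Sigma_++\mu I,\qquad\mu_0=n^{-1}\mu^{-1/(2s+1)}+(nJ\mu)^{-1}.$$

Then $\mu_0\le2\mu$. Also $\mu_0/J=o(\mu)$ uniformly in $J$, since $\mu$ is bounded below when $J$ is bounded. The condition on $p$ gives $n^{2/p-1}\le n^{-c}\mu$.

We have $\sum c_j^2\Sigma_{jj}\le M^2$, and the eigenvalues of $\Sigma$ majorize its diagonal. Hence

$$\sum_jc_j^2\lambda_j(\Sigma)\le M^2,\qquad{\rm tr}(S^{-1}\Sigma)\le\min_k\Big\{k+\frac{M^2}{c_{k+1}^2\mu}\Big\}\le C\mu^{-1/(2s+1)}.\tag{11}$$

Let $\mathcal D$ be the $\sigma$-field generated by the $X_i$ and $\mathbf Z_i$, and let $w_0=n^{-1}\sum z_i\varepsilon_i$. Given $\mathcal D$, we have $w_0\sim N(0,\sigma_n^2(\hat\Sigma+N))$. Put

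$$H=E(|w_0|^2_{\hat S^{-1}}\mid\mathcal D)=\sigma_n^2{\rm tr}\{\hat S^{-1}(\hat\Sigma+N)\}.$$

**Lemma 7.** *The following hold as $n\to\infty$, uniformly in $J$.*

(i) *There are numbers $\gamma\to0$ and a $\mathcal D$-measurable $\Delta\ge0$ with $E\Delta^2=o(\mu^2)$ such that $\pm(\hat\Sigma-\Sigma)\preceq\gamma\Sigma+\Delta I$.*

(ii) *Let $\theta^*$ be nonrandom with $|\theta^*|\le2L$, and suppose that $\rho=\langle X,f\rangle-u^T\theta^*$ has $E\rho^2\le C\mu$. Then*

$$\hat g=\hat\Sigma_+\theta^*+E(u\rho)+w+w_0,$$

*where $w$ is $\mathcal D$-measurable and $E|w|^2_{\hat S^{-1}}=o(\mu)$.*

(iii) *$E(H-C\mu_0)_+=o(\mu)$ for some $C$.*

**Proof.** (i) Write $\hat\Sigma-\Sigma=D_0+D_1+D_1^T+D_2$, with

$$D_0=n^{-1}\sum u_iu_i^T-\Sigma,\qquad D_1=n^{-1}\sum u_i\eta_i^T,\qquad D_2=n^{-1}\sum\eta_i\eta_i^T-N.$$

Let $u'=u1\{\|X\|_r\le n^{1/p}\}$ and $\Sigma'=Eu'u'^T$. We have

$$E(\|X\|_r^k;\ \|X\|_r>n^{1/p})\le B^pn^{k/p-1},\qquad k=2,4.\tag{12}$$

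So $\Delta_0=\|\Sigma-\Sigma'\|+n^{-1}\sum|u_i-u_i'|^2$ satisfies $E\Delta_0^2\le Cn^{4/p-2}=o(\mu^2)$.

We use the matrix Chernoff bound [16, Theorem 1.1]. For $n$ i.i.d. positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $R$, the average differs from $I$ in norm by more than $x\le1$ with probability at most $2n\exp\{-nx^2/(3R)\}$. Apply it to

$$(\Sigma'+\mu I)^{-1/2}(u_i'u_i'^T+\mu I)(\Sigma'+\mu I)^{-1/2},$$

with $R=1+n^{2/p}/\mu\le2n^{1-c}$. If $1/\log n\le\gamma\le1$, then $\pm(n^{-1}\sum u_i'u_i'^T-\Sigma')\preceq\gamma S/2$ outside an event $\mathcal A$ whose probability decays faster than any power of $n$. On $\mathcal A$ this matrix has norm at most $n^{2/p}$.

Next, $E\|D_2\|_{\mathcal H}^2\le C/(nJ^2)=o(\mu^2)$. For $\Delta_1=\|S^{-1/2}D_1\|^2_{\mathcal H}$, (6) and (11) give

$$E\Delta_1^2\le C(\mu_0/J)^2+Cn^{-3}J^{-2}\mu^{-2}=o(\mu^2).$$

Also $\pm(D_1+D_1^T)\preceq\gamma S/2+(2\Delta_1/\gamma)I$. Let $\gamma\to0$ slowly enough, and take

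$$\Delta=\gamma\mu+\Delta_0+n^{2/p}1_{\mathcal A}+2\Delta_1/\gamma+\|D_2\|.$$

This proves (i). For large $n$ it implies

$$\hat S^{-1}\preceq2(1+\Delta/\mu)S^{-1}.\tag{13}$$

(ii) The identity holds with

$$w=\Big\{n^{-1}\sum z_i\rho_i-E(u\rho)\Big\}-(D_1+D_2+\hat\Sigma_+-\hat\Sigma)\theta^*.$$

Since $|\rho|\le C\|X\|_r$, (12) bounds the mean square of the term in braces by $Cn^{-1}(n^{2/p}\mu+n^{4/p-1})=o(\mu^2)$. By (i), $\|\hat\Sigma_+-\hat\Sigma\|\le\Delta$. Use (13) and the Cauchy–Schwarz inequality for $D_1\theta^*$, and $\hat S^{-1}\preceq\mu^{-1}I$ for the other terms.

(iii) By (13), $H\le2(1+\Delta/\mu)H'$, where $H'=\sigma_n^2n^{-1}\sum|z_i|^2_{S^{-1}}$. By (11) and (12), $EH'\le C\mu_0$ and

$${\rm Var}\,H'\le Cn^{-3}\{n^{1+2/p}+\mu^{-2}(n^{4/p-1}+J^{-2})\}=o(\mu^2).$$

The claim follows from the Cauchy–Schwarz inequality. □

The next lemma shows that the Gaussian problem tolerates a small error in the mean, uniformly in the dimension and in $A$.

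**Lemma 8.** *Given $\omega,\beta>0$, there are $\alpha>0$ and $k$ with the following property. For every $d\ge k$ and $A\succ0$ there is a rule whose risk is at most $\Upsilon(\omega)+\beta$ whenever the unknowns satisfy the constraints with budget $\omega+\alpha$ and*

$$y\sim N((A+F)\theta+e,K_d),\qquad|e|_{A^{-1}}\le\alpha^3.$$

**Proof.** Regard $G$ as the covariance of centered vectors $(u,v)$, and put $\rho=e^TA^{-1}u$. Then $E(u\rho)=e$ and $E\rho^2\le\alpha^6$. Insert a new coordinate at position $k$, moving the later ones up by one. Its entries in $u$, $v$, $\theta$ and $y$ are respectively

$$0,\qquad\rho/\alpha+\alpha\xi,\qquad\alpha,\qquad0.$$

The enlarged $y$ has exactly the mean prescribed by the enlarged parameters, and the enlarged $A$ is known.

Let $\chi=\sup_{j\ge k}a_{j+1}/a_j$. The noise covariance can be topped up to $\chi K_{d+1}$. The radius is at most $(1+\alpha^2)^{1/2}$, and the budget is at most $\chi(\omega+\alpha)+2a_k\alpha^2$. By (9) and Theorem 2, the value of the problem with these bounds tends to $\Upsilon(\omega)$ as $\alpha\to0$ and then $k\to\infty$.

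Apply a nearly minimax rule and delete the new coordinate from its output. Let $h,h'$ be the remaining errors, and let $x$ be the deleted error of $\hat\theta'$. The enlarged loss is

$$E(u^Th+v^Th'+x\rho/\alpha)^2+\alpha^2x^2.$$

Since $E(x\rho/\alpha)^2\le\alpha^4x^2$, the original loss is at most $(1+\alpha)^2$ times this. □

We also need a variant of Pinsker's calculation [14] in which the design spectrum varies. For $x>0$ let

$$\Phi(x)=\max_{\vartheta\ge0}\{\vartheta^2/(1+\vartheta^2)-2x\vartheta\},$$

and let $\vartheta(x)$ be the smallest maximizer. Write $\psi_n(L_1,M_1)$ for $\psi_n$ with radii $L_1,M_1$. Then

$$\psi_n(L_1,M_1)=(2s+2)\sigma_nL_1M_1\beta_n,\qquad\beta_n=\Big(\frac{\sigma_nI_s}{2\pi sL_1M_1}\Big)^{s/(s+1)}.\tag{14}$$

**Lemma 9.** (i) *$\Phi$ and $\vartheta$ vanish on $[1/4,\infty)$, $x\vartheta(x)\le1/2$, and*

$$\int_0^\infty\Phi(x^s)\,dx=2s\int_0^\infty x^s\vartheta(x^s)\,dx=I_s.$$

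(ii) *Let $\lambda L_1^2=\psi_n(L_1,M)/(2s+2)$ and $p_\lambda(x)=(1-\sqrt{\lambda/x})_+$. If $x_j>0$ and $\sum c_j^2x_j\le\chi M^2$ with $\chi\ge1$, then*

$$\lambda L_1^2+\sigma_n^2\sum_jp_\lambda(x_j)^2\le\chi\psi_n(L_1,M)+\sigma_n^2.$$

**Proof.** (i) The first two claims follow from $\vartheta/(1+\vartheta^2)\le1/2$ and $\Phi\ge0$. For $x<1/4$, the maximizer is the root $\vartheta>1$ of $x=\vartheta/(1+\vartheta^2)^2$. With $q=1/(1+\vartheta^2)\in(0,1/2)$, we get

$$x^2=q^3(1-q),\qquad\Phi(x)=(1-q)(1-2q),\qquad\Phi'(x)=-2\vartheta(x).$$

Integration by parts gives both integral identities.

(ii) For $0<q\le1$, the choice $\vartheta^2=(1-q)/q$ and the inequality $2x\vartheta\le q(1-q)+x^2/q^2$ give $(1-q)^2\le\Phi(x)+x^2/q^2$. Take $x=\beta_nc_j$ and $q^2=\lambda/x_j$, with $M_1=M$ in (14). Since $\Phi$ is nonincreasing and at most one,

$$\sum_jp_\lambda(x_j)^2\le1+I_s\beta_n^{-1/s}/\pi+\chi\beta_n^2M^2/\lambda.$$

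By (14), the left side in (ii) is then at most $\sigma_n^2+(1+2s+\chi)\sigma_nL_1M\beta_n$. □

**Proof of Theorem 3.** It suffices to prove (4) along sequences $(n,J)$ on which $n\to\infty$ and $L\delta^2/\nu\to\omega\in[0,\infty]$. If $\omega<\infty$, then $J\to\infty$. If $\omega>0$, then

$$J\le Cn^{1/(4r-1)}\le Cn^{1/3},\qquad J/n\le C\nu,\qquad\psi_n=o(\nu).\tag{15}$$

*Step 1: upper bound for $\omega=\infty$.* Take $\lambda=\mu$ and $\theta^*$ from Lemma 6. That lemma and (5) give $E\rho^2\le C\mu$ and $E(u\rho)=\mu\theta^*+O(n^{-2})$. So Lemma 7(ii) applies, and $\mathbf r=w+w_0+O(n^{-2})$. By (7), (8) and Lemma 7(i), for any $\omega$,

$$\|\hat f_\mu-f\|_T\le L\mu^{1/2}+C\{|w_0|_{\hat S^{-1}}+|w|_{\hat S^{-1}}+\Delta^{1/2}+n^{-1}\}.\tag{16}$$

When $\omega=\infty$ we have $\mu\sim\delta^2$ and $\mu_0=o(\mu)$. The risk of $\hat f_\mu$ is then at most $(1+o(1))L^2\delta^2$.

*Step 2: upper bound for $0<\omega<\infty$.* Here $\mu\asymp\nu\asymp\delta^2$. Fix $\beta>0$, take $\alpha$ from Lemma 8, and let $\kappa>0$ be small in terms of $\alpha$. Constants $C'$ may depend on these choices.

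Let $\bar v$ be $v$ with all coordinates after a fixed index set to zero. By Lemma 5(ii), the index can be chosen so that

$$E|v-\bar v|^2\le\kappa\mu,\qquad E|\bar v|^2_{K^{-1}}\le(1+o(1))\delta^2.$$

Choose $A$ with rational entries such that $\kappa\mu I\preceq A-\hat\Sigma_+\preceq2\kappa\mu I$. Rationality makes the choice of a rule below measurable. Put

$$F=(1-\gamma)Eu\bar v^T,\qquad W=(1-\gamma)E\bar v\bar v^T+\kappa\mu K^2.$$

Then ${\rm tr}(K^{-1}W)\le(\omega+\alpha)\nu/L$ for large $n$. On $\{\Delta\le\kappa\mu\}$ we have $A\succeq(1-\gamma)\Sigma$, so

$$G\succeq(1-\gamma){\rm Cov}\begin{pmatrix}u\\\bar v\end{pmatrix}+\begin{pmatrix}0&0\\0&\kappa\mu K^2\end{pmatrix}.\tag{17}$$

Top up the conditional covariance of $\hat g$ to $\sigma_n^2\hat\Sigma_++\nu^2K$. By Lemma 7(ii) with $\theta^*=\theta$, the result can be represented as $y=(A+F)\theta+e+\nu K^{1/2}\xi$, where

$$e=(\hat\Sigma_+-A)\theta+E[u\{\rho-(1-\gamma)\bar v^T\theta\}]+w+\sigma_n\hat\Sigma_+^{1/2}\xi',$$

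and $\xi,\xi'$ are independent of $\mathcal D$. On $\{\Delta\le\kappa\mu\}$, the first two terms have squared $A^{-1}$-norm at most $C\kappa\mu$. The last two have expected squared $A^{-1}$-norm $o(\mu)$. Indeed $A\succeq\kappa\hat S$ and ${\rm rank}\,\hat\Sigma_+\le J$, so Lemma 7(i), (11) and (15) give

$$\sigma_n^2E\,{\rm tr}(\hat S^{-1}\hat\Sigma_+)\le\sigma_n^2\{2\,{\rm tr}(S^{-1}\Sigma)+JE\Delta/\mu\}=o(\mu).$$

Thus the event $\mathcal G=\{\Delta\le\kappa\mu,\ |e|^2_{A^{-1}}\le\alpha^6L\nu\}$ has probability tending to one.

Apply the rule of Lemma 8, scaled as in (9), and call its loss $\ell$. Conditioning on $\mathcal D$ and $\xi'$ gives

$$E(\ell;\mathcal G)\le L\nu\{\Upsilon(\omega)+\beta\}.$$

We now protect the rule off $\mathcal G$. Let $\ell_0=\mu+|\hat\theta_\mu-\theta|_S^2$. By (16), Lemma 7 and $E(|w_0|^4_{\hat S^{-1}}\mid\mathcal D)\le3H^2$, every event $\mathcal A$ satisfies

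$$E(\ell_0;\mathcal A)\le C\mu P(\mathcal A)^{1/2}+o(\mu).\tag{18}$$

Put $U=|\hat\theta-\hat\theta_\mu|^2_{\hat S}+\mu|K\hat\theta'|^2$. On $\mathcal G$, (17) gives $\kappa\mu|K(\hat\theta'-\theta)|^2\le\ell$. Also $W\preceq C'\mu K^2$ and $|\hat\theta-\theta|_A\le\ell^{1/2}+|\hat\theta'-\theta|_W$. Hence $E(U;\mathcal G)\le C'\mu$.

Fix $R$, and replace $(\hat\theta,\hat\theta')$ by $(\hat\theta_\mu,0)$ when $U>R\mu$. Consider the mean squared error of $u^T\hat\theta+\bar v^T\hat\theta'$ as a predictor of $(u+\bar v)^T\theta$ for a new curve.

- On $\mathcal G$ without replacement, it is at most $\ell/(1-\gamma)$, by (17).
- On $\mathcal G$ with replacement, an event of probability at most $C'/R$, it is at most $C\ell_0$.
- Off $\mathcal G$, it is at most $C'\{\ell_0+R(\mu+\Delta)\}$, by (13).

By (18), its expectation is at most $L\nu\{\Upsilon(\omega)+\beta\}+C'\mu R^{-1/2}+o(\mu)$.

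This predictor is a bounded linear functional of $X\in W^r_{2,\rm per}$. A partial sum $\hat f$ of its Fourier series approximates it within $n^{-2}$ in the dual norm. Moreover $E\{\langle X,f\rangle-(u+\bar v)^T\theta\}^2\le C\kappa\mu$. Letting $n\to\infty$, $R\to\infty$, $\kappa\to0$ and $\beta\to0$, in this order, gives

$$\mathcal R_{n,J}\le(1+o(1))L\nu\Upsilon(\omega).$$

*Step 3: upper bound for $\omega=0$.* Now $\delta^2=o(\mu)$. Put $\bar\nu=\Upsilon(0)\nu$ and

$$\Psi=\max_t\{t^{1/(2s+2)}\psi_n+(1-t)^{1/2}L\bar\nu\}\asymp\mu.$$

Let $t\in(0,1)$ be the maximizer, let $L_1=t^{1/2}L$, and take $\lambda$ from Lemma 9(ii). The first-order condition reads

$$\lambda L^2=\frac{t^{1/(2s+2)-1}\psi_n}{2s+2}=\frac{L\bar\nu}{2(1-t)^{1/2}}.$$

Considering $t\ge1/2$ and $t<1/2$ separately shows that $\lambda\le C\mu$. By concavity,

$$\lambda x+\bar\nu(L^2-x)^{1/2}\le\lambda L_1^2+(1-t)^{1/2}L\bar\nu\qquad\text{for all real }x\le L^2.\tag{19}$$

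Lemma 7(ii) with $\theta^*=\theta$ gives $\hat g=\hat\Sigma_+\theta+\bar w+w_0$, where $\bar w=w+E(u\rho)$. Since $|E(u\rho)|^2_{S^{-1}}\le E\rho^2=o(\mu)$, (13) gives $E|\bar w|^2_{\hat S^{-1}}=o(\mu)$.

*(a) Rounding the spectrum.* Fix a small $\alpha$ with $1/\alpha$ an integer. In this step $C$ is free of $\alpha$, while $o(\cdot)$ refers to fixed $\alpha$. Let $\Pi$ project onto the span $\mathbb V$ of the eigenvectors of $\hat\Sigma$ with eigenvalue at least $\alpha\mu$. Define $A$ on $\mathbb V$ by rounding these eigenvalues down to multiples of $\alpha^2\mu$. On $\mathbb V$,

$$\alpha\mu I\preceq A\preceq\hat\Sigma\preceq A+\alpha^2\mu I\preceq(1+\alpha)A,\qquad\hat S\preceq3A/\alpha.$$

Then $\Pi\hat g=A\theta^\circ+\Pi w_0$, where $\theta^\circ=A^{-1}\Pi(\hat\Sigma\theta+\bar w)$ is $\mathcal D$-measurable and

$$E|\theta^\circ-\theta|^2_{\hat\Sigma_+}\le C\alpha\mu+o(\mu),\qquad|\theta^\circ|\le(1+\alpha)L+2\alpha^{-1}\mu^{-1/2}|\bar w|_{\hat S^{-1}}.\tag{20}$$

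The definition of $H$ gives $\sigma_n^2\dim\mathbb V\le2H/\alpha$. With $L'=(1+2\alpha)L$ and $C$ large, the event

$$\mathcal G=\{\Delta\le\alpha^2\mu,\ |\theta^\circ|\le L',\ H\le C\mu\}\in\mathcal D$$

has probability tending to one.

*(b) Isolating the measurement error.* Choose $k$ with $\sum_{j>k}a_j^{-1}\le\alpha^4$. Project the first $k$ coordinate vectors onto each eigenspace of $A$ with eigenvalue at most $\mu/\alpha^3$, and let $\mathbb V_0$ be the span of these projections. Let $\mathbb V_1=\mathbb V\ominus\mathbb V_0$, and let $\Pi_0,\Pi_1$ be the corresponding projections. Both spaces are $A$-invariant. For $j\le k$, the $\Pi_1$-image of the $j$th coordinate vector lies where $A$ exceeds $\mu/\alpha^3$. Hence

$$\dim\mathbb V_0\le k\alpha^{-5},\qquad{\rm tr}(A^{-1}\Pi_1K\Pi_1)\le(Q+1)\alpha^3/\mu.\tag{21}$$

Since $\Pi K\Pi\preceq(1+\alpha)(\Pi_0K\Pi_0+\alpha^{-1}\Pi_1K\Pi_1)$, we can top up $\Pi\hat g$ to a vector $y$ with conditional covariance

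$$(1+\alpha)\{\sigma_n^2A+\nu^2\Pi_0K\Pi_0+\alpha^{-1}\nu^2\Pi_1K\Pi_1\}.$$

Subscripts $0,1$ denote components in $\mathbb V_0,\mathbb V_1$. Given $\mathcal D$, $y_0$ and $y_1$ are independent. In (c) and (d) we condition on $\mathcal D$ and work on $\mathcal G$.

*(c) The space $\mathbb V_1$.* Put $\tilde\theta_1=p_\lambda(A)A^{-1}y_1$ and $x=|\theta_1^\circ|^2$. By (21),

$$E|\tilde\theta_1-\theta_1^\circ|_A^2\le\lambda x+(1+\alpha)\sigma_n^2{\rm tr}\,p_\lambda(A)^2+C\alpha^2\mu.\tag{22}$$

On $\mathcal G$ we have $\lambda_j(A)\le(1+\gamma)\lambda_j(\Sigma)/(1-\alpha)$. By (11), Lemma 9(ii) applies with $\chi=(1+\gamma)/(1-\alpha)$.

We also estimate $x$, to learn how much of the radius is left for $\mathbb V_0$. Let $\Xi$ be the known covariance of $A^{-1}y_1$, and put $\hat x=|A^{-1}y_1|^2-{\rm tr}\,\Xi$. Since $n\mu\to\infty$, (21) gives

$$\|\Xi\|_{\mathcal H}\le\frac{2\sigma_n^2(\dim\mathbb V)^{1/2}}{\alpha\mu}+C\alpha\le C\alpha+o(1).$$

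So $\hat x$ is unbiased with variance at most $C\alpha$ for large $n$. For a polynomial of degree two in Gaussian variables, the $L^{16}$ norm is at most a universal multiple of the $L^2$ norm [8, Theorem 5.10]. Therefore

$$P(|\hat x-x|>\alpha^{1/4})\le C\alpha^4.$$

*(d) The space $\mathbb V_0$.* Write

$$y_0=A\theta^\bullet+(1+\alpha)^{1/2}\nu(\Pi_0K\Pi_0)^{1/2}\xi,\qquad\theta^\bullet=\theta_0^\circ+(1+\alpha)^{1/2}\sigma_nA^{-1/2}\xi',$$

with $\xi,\xi'$ standard normal in $\mathbb V_0$. By (21), $E|\theta^\bullet-\theta_0^\circ|_A^2=o(\mu)$. Put

$$\hat\ell=\min\{L',(L'^2-\hat x+\alpha^{1/4})_+^{1/2}\}+\alpha.$$

Outside an event of probability $C\alpha^4+o(1)$, independent of $\xi$,

$$|\theta^\bullet|\le\hat\ell\le(L'^2-x)^{1/2}+C\alpha^{1/8}.$$

By eigenvalue interlacing, $\Pi_0K\Pi_0\preceq K_{\dim\mathbb V_0}$ in a suitable orthonormal basis of $\mathbb V_0$. So (9) with budget zero provides a rule $\tilde\theta_0$ whose risk on the ball of radius $\hat\ell$ is at most $(1+\alpha)\hat\ell\nu\{\Upsilon(0)+\alpha\}$. By projection, we may take its values in that ball. After rescaling to the unit ball, the maximal risk of such a rule is continuous in $A$. Countably many rules therefore suffice, and the choice can be made measurably.

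On the exceptional event, $|\tilde\theta_0-\theta^\circ_0|_A^2\le C\mu/\alpha^3$. Altogether,

$$E|\tilde\theta_0-\theta_0^\circ|_A^2\le\bar\nu(L'^2-x)^{1/2}+C\alpha^{1/8}\mu+o(\mu).\tag{23}$$

*(e) Combining the two parts.* Let $\tilde\theta=\tilde\theta_0+\tilde\theta_1$. Add (22) and (23), and use (19) at $x-(L'^2-L^2)$ together with Lemma 9(ii). On $\mathcal G$ this gives

$$E(|\tilde\theta-\theta^\circ|_A^2\mid\mathcal D)\le\Psi+C\alpha^{1/8}\mu+o(\mu).$$

Off $\mathcal G$, (22) still holds and $|\tilde\theta_0|\le C$. The conditional risk there is at most $C_\alpha(\mu+H+|\bar w|^2_{\hat S^{-1}})$, which contributes $o(\mu)$ by Lemma 7(iii). By (20), the same bound therefore holds for $E|\tilde\theta-\theta|^2_{\hat\Sigma_+}$.

Project $\tilde\theta$ onto the ball of radius $L$ in $|\cdot|_{\hat\Sigma_+}$, and form $\hat f$ from the result as in (3). By Lemma 7(i) and (5),

$$\|\hat f-f\|_T\le(1-\gamma)^{-1/2}\big(|\tilde\theta-\theta|^2_{\hat\Sigma_+}+4L^2\Delta\big)^{1/2}+2L\delta+LMn^{-2}.$$

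Letting $n\to\infty$ and then $\alpha\to0$ gives $\mathcal R_{n,J}\le(1+o(1))\Psi$.

*Step 4: embedding the Gaussian problem.* Let $\omega<\infty$. Fix $d$, $A$, a budget $\omega'\ge0$ and $L_0\in(0,L]$.

We use the minimax theorem in the following form [10, Chapter 2]. In a dominated model with a nonnegative loss that is lower semicontinuous on a compact metric action space, the minimax risk is the supremum of the Bayes risks of finitely supported priors.

To apply it, discard the part of $\hat\theta$ in $\ker A$, and discard $\hat\theta'$ if $\omega'=0$; neither affects the loss. For a dense set of parameters, the loss then tends to infinity with the action, so it extends to the one-point compactification. By Fatou's lemma, restricting to that set changes no maximal risk. Hence there is a finitely supported prior whose Bayes risk $\mathcal B$ is arbitrarily close to the minimax risk for $(d,A)$.

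For a finite prior, the minimal posterior loss is a finite infimum of linear functions on a simplex, in the sense that its value is finite everywhere. It is concave and upper semicontinuous, hence continuous. So Bayes risks change by $o(1)$ when the laws of the data change by $o(1)$ in total variation.

Given $(\theta,G)$ from this prior, let $(u,v)\sim N(0,\nu G/L_0)$ and

$$X^{(0)}=\sum_{j\le d}a_j^{1/2}(u_j\varphi_j+v_j\Lambda\varphi_j),\qquad f^{(0)}=L_0\sum_{j\le d}a_j^{-1/2}\theta_j\varphi_j.\tag{24}$$

Then $\langle X^{(0)},f^{(0)}\rangle=L_0(u+v)^T\theta$. Any $\hat f$ determines vectors $\hat\theta,\hat\theta'$ with $\langle X^{(0)},\hat f\rangle=L_0(u^T\hat\theta+v^T\hat\theta')$. Its prediction loss is exactly $L_0\nu$ times the loss in the Gaussian problem.

For $J>d$, discrete orthogonality reduces $\mathbf Z_i$ to $z_i=u_i+\tau K_d^{1/2}\xi_i$ and independent pure noise. The covariance $\Omega=\nu A/L_0+\tau^2K_d$ of $z_i$ is free of the unknowns. Given $z_i$,

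$$Y_i\sim N\big(\nu z_i^T\Omega^{-1}(A+F)\theta,\ \sigma_\varepsilon^2+O(\nu)\big).$$

Replacing these variances by $\sigma_\varepsilon^2$ costs $O(n\nu^2)=O(1/J)\to0$ in Kullback–Leibler divergence. What remains is, conditionally, a Gaussian shift experiment for $(A+F)\theta$ with information matrix

$$\mathcal J=\nu^2\sigma_\varepsilon^{-2}\sum_i\Omega^{-1}z_iz_i^T\Omega^{-1},\qquad E\mathcal J=\tau^2\Omega^{-1}\preceq K_d^{-1}.\tag{25}$$

This is a Wishart matrix of fixed dimension. For each $\alpha>0$, we thus have $\mathcal J\preceq(1+\alpha)K_d^{-1}$ with probability tending to one. On that event, the experiment is no more informative than an observation from $N((A+F)\theta,K_d/(1+\alpha))$. Letting $\alpha\to0$, the Bayes prediction risk under (24) is at least

$$L_0\nu(\mathcal B-o(1)).\tag{26}$$

If $\omega>0$, take $L_0=L$ and $\omega'<\omega$. By Lemma 5(iii), $\limsup E\|X^{(0)}\|_r^2\le M^2\omega'/\omega$, so these laws eventually lie in $\mathcal P$. Taking the supremum over $d$, $A$, the prior and $\omega'$ gives $\mathcal R_{n,J}\ge(1-o(1))L\nu\Upsilon(\omega)$.

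*Step 5: lower bound for $\omega=0$.* Fix $t\in(0,1)$, $L_1<t^{1/2}L$ and $M_1<M$. Use (24) with $\omega'=0$ and $L_0=(1-t)^{1/2}L$. Then $v=0$ and $E\|X^{(0)}\|_r^2\to0$.

With $\beta_n$ from (14), put $\vartheta_j=\vartheta(\beta_nc_j)$ and $\varpi_j=\sigma_nc_j\vartheta_j/(L_1M_1)$ for $j>d$. Lemma 9(i) and Riemann approximation give

$$\sum\varpi_j\to1,\qquad\max\varpi_j=O(n^{-1/(2s+2)}),$$

$$\sigma_n^2\sum\frac{\vartheta_j^2}{1+\vartheta_j^2}=\sigma_n^2\sum\{\Phi(\beta_nc_j)+2\beta_nc_j\vartheta_j\}\sim\psi_n(L_1,M_1).$$

Add to the curve and to the prior the independent components

$$X^{(1)}=M_1\sum_{j>d}(\varpi_j/b_j)^{1/2}\xi_j\varphi_j,\qquad f^{(1)}=L_1\sum_{j>d}(\varpi_j/a_j)^{1/2}\xi_j'\varphi_j.$$

The law of $X=X^{(0)}+X^{(1)}$ is free of the unknowns and eventually lies in $\mathcal P$. The loss is the sum of a low-frequency part and a high-frequency part.

For the first part, reveal $f^{(1)}$ and the $X_i^{(1)}$, and use (26). For the second, reveal $f^{(0)}$ and all the curves. This leaves a linear regression with standard normal design, Euclidean loss, and independent $N(0,\sigma_n^2\vartheta_j^2)$ coefficients. Its Bayes risk is the expected trace of the posterior covariance. By convexity of the trace of the inverse, this is at least $\sigma_n^2\sum\vartheta_j^2/(1+\vartheta_j^2)$.

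By the exponential tail bound for weighted chi-squares, the prior gives $\mathcal F^c$ probability $O(\exp(-n^c))$. Since $T$ is known here, estimators may be projected onto $\mathcal F$ in $\|\cdot\|_T$, after which the loss is at most $C(1+\|f\|_m^2)$. So $\mathcal F^c$ contributes $o(\mu)$, and

$$\mathcal R_{n,J}\ge\psi_n(L_1,M_1)+L_0\nu\mathcal B-o(\mu).$$

Let $L_1$, $M_1$ and $\mathcal B$ approach $t^{1/2}L$, $M$ and $\Upsilon(0)$. Using an arbitrarily fine finite set of values of $t$, we obtain $\mathcal R_{n,J}\ge(1-o(1))\Psi$.

*Step 6: conclusion.* For $\omega=\infty$, (4) follows from Step 1, Theorems 1 and 2, and (15). For $0<\omega<\infty$ it follows from Steps 2 and 4, (15), and the continuity of $\Upsilon$. For $\omega=0$, Steps 3 and 5 give $\mathcal R_{n,J}\sim\Psi$, so it remains to show that $\Upsilon(0+)=\Upsilon(0)$.

By (2), for each integer $i$ there is a sequence along which $L\delta^2/\nu\to1/i$. By Step 4 and (15), it has a term $(n_i,J_i)$ with $n_i\ge i$ at which

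$$L\delta^2/\nu\le2/i,\qquad\psi_n\le\nu/i,\qquad\mathcal R_{n,J}\ge L\nu\{\Upsilon(0+)-1/i\}.$$

Step 3 applies to the sequence $(n_i,J_i)$ and gives $\mathcal R_{n,J}\le L\nu\{\Upsilon(0)+o(1)\}$. Hence $\Upsilon(0+)\le\Upsilon(0)$, and the proof is complete. □

### 4.4. Proof of Theorem 4

We have $L\delta^2/\nu\asymp(n/J^{4r-1})^{1/2}$ and $\nu/\psi_n\asymp(n^{s/(s+1)}/J)^{1/2}$. The three equivalences therefore follow from (4), Theorem 2 and the continuity of $\Upsilon$ at zero. Attainment in (i) is Step 1 above.

For linear estimators, use (24) with $L_0=L$, $v=0$ and the prior (10), whose covariance is $K_d/Q_d$. Given the $\mathbf Z_i$ and $\theta$, the responses are independent, with means linear in $\theta$ and variances at least $\sigma_\varepsilon^2$. Lowering the variances to $\sigma_\varepsilon^2$ cannot increase the risk of a linear estimator. Its average risk then depends only on the first two moments of the prior. It is thus at least the Bayes risk for the prior $N(0,K_d/Q_d)$, which by (25) and convexity satisfies

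$$L\nu\,E\,{\rm tr}\{A(Q_dK_d^{-1}+A\mathcal JA)^{-1}\}\ge L\nu\,{\rm tr}\{Q_d^{1/2}(2Q_dK_d^{-1})^{-1}\}=\tfrac12L\nu Q_d^{1/2}.$$

Let $d\to\infty$ and apply the strict inequality in Theorem 2. □
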